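\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\hmu}{\widehat\mu_n}
\newcommand{\hnu}{\widehat\nu_n}

\title{One-Sided Sample Complexity for the 2-Gromov--Wasserstein Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

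\begin{abstract}
Let $\mu$ and $\nu$ be probability measures on the unit ball of $\R^d$, $d\geq5$, and let $\hmu$ and $\hnu$ be independent empirical measures with $n$ points each. The worst-case error of the plug-in estimator of the squared $2$-Gromov--Wasserstein distance is known to be of order $n^{-2/d}$. We determine, up to a factor $n^{o(1)}$, how much of this error can be an underestimate:
\[
\sup_{\mu,\nu}\ \E\bigl(D_2^2(\mu,\nu)-D_2^2(\hmu,\hnu)\bigr)_+=n^{-\frac{d+1}{3d-2}+o(1)}.
\]
One side of the known bound thus improves to a rate faster than $n^{-1/3}$ for every $d\geq 5$, but not to the parametric rate that holds for classical optimal transport. The lower bound comes from finitely supported measures, depending on $n$, for which the estimator has a negative bias of this size. Their optimal coupling is carried by long coiled paths that amplify sampling noise. As a consequence, approximating $D_2^2$ within $\varepsilon$ by a minimum of optimal transport problems with bounded, statistically stable costs requires a number of problems exponential in a power of $1/\varepsilon$.
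\end{abstract}
\maketitle

\section{Introduction}

M\'emoli's Gromov--Wasserstein (GW) distance~\cite{Mem11} compares two distributions through the distances between their points. For compactly supported probability measures $\mu$ and $\nu$ on Euclidean spaces, the $2$-GW distance is given by
\begin{equation}\label{eq:gw}
D_2^2(\mu,\nu):=\min_{\gamma\in\Pi(\mu,\nu)}\iint\bigl(\|x-x'\|-\|y-y'\|\bigr)^2\,d\gamma(x,y)\,d\gamma(x',y'),
\end{equation}
where $\Pi(\mu,\nu)$ is the set of couplings. When only samples are available, one solves \eqref{eq:gw} for the empirical measures $\hmu$ and $\hnu$. The result can be wrong in two ways. It can be too large, because two finite point clouds align worse than the populations behind them. It can also be too small, because the alignment exploits accidental features of the samples. The second error decides whether a good empirical alignment is evidence that the populations are similar.

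For classical optimal transport (OT), the two errors behave very differently. Let $T_c(\mu,\nu)=\min_{\gamma\in\Pi(\mu,\nu)}\int c\,d\gamma$ for a continuous cost $c$ on a compact set. The total plug-in error deteriorates with the dimension~\cite{Dud69}, and is of order $n^{-2/d}$ in the worst case for the quadratic cost when $d\geq5$~\cite{HSM24,MNW24}. On the other hand, an optimal dual pair $(f,g)$ for the populations is feasible for the samples, so that
\begin{equation}\label{eq:weak}
T_c(\hmu,\hnu)\geq T_c(\mu,\nu)+\int f\,d(\hmu-\mu)+\int g\,d(\hnu-\nu).
\end{equation}
The bias is therefore nonnegative, and the expected underestimate is $O(n^{-1/2})$ in every dimension.

For GW distances, existing rates concern the total error. Zhang, Goldfeld, Mroueh and Sriperumbudur~\cite{ZGMS24} treated the $(2,2)$-GW distance, in which the distances in \eqref{eq:gw} are squared. They wrote it as an infimum of OT problems indexed by a matrix. This representation has led to limit laws~\cite{RGK24}, to minimax bounds~\cite{KW25,KW26}, and to rates for other even exponents~\cite{Pal26}. Leung, Okada and Wong~\cite{LOW26a} used the Crofton formula to write $D_2^2$ itself as an infimum of OT problems, now indexed by an infinite-dimensional parameter. For measures on the unit ball of $\R^d$ with $d\geq5$, they deduced that
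\begin{equation}\label{eq:known}
\sup_{\mu,\nu}\E\bigl|D_2^2(\hmu,\hnu)-D_2^2(\mu,\nu)\bigr|\asymp n^{-2/d},
\end{equation}
and they have since treated general exponents~\cite{LOW26b}. The lower bound in \eqref{eq:known} is proved with $\mu=\nu$, where underestimation is impossible. To our knowledge, these works leave the worst-case underestimate of $D_2^2$ anywhere between $n^{-1/2}$ and $n^{-2/d}$.

The size of the auxiliary parameter set does not affect the exponent in \eqref{eq:known}, but it matters for this question. For $(2,2)$-GW, \eqref{eq:weak} and a union bound over matrices give an almost parametric rate (Remark~\ref{rem:22}). We show that $D_2$ behaves differently, although the two distances have the same two-sided rate.

\subsection{Main result and proof overview}
Let $B$ be the closed unit ball of $\R^d$, and set
\[
\beta_d:=\frac{d+1}{3d-2}.
\]

\begin{theorem}[Main result]\label{thm:main}
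Let $d\geq5$. There is a constant $C$, depending only on $d$, such that for all $n\geq2$ and all $\mu,\nu\in\cP(B)$,
\begin{equation}\label{eq:upper}
\E\bigl(D_2^2(\mu,\nu)-D_2^2(\hmu,\hnu)\bigr)_+\leq Cn^{-\beta_d}\log n.
\end{equation}
The exponent cannot be improved. For every $\beta>\beta_d$ and all $n\geq n_0(d,\beta)$, there are finitely supported $\mu,\nu\in\cP(B)$, depending on $n$, such that
\begin{equation}\label{eq:lower}
\E D_2^2(\hmu,\hnu)\leq D_2^2(\mu,\nu)-n^{-\beta}.
\end{equation}
\end{theorem}

For $d\geq5$ we have $\max\{1/3,2/d\}<\beta_d<1/2$, and $\beta_d\downarrow1/3$ as $d\to\infty$. Hence $1/3$ is the best one-sided exponent valid in all dimensions. For $d\leq4$, the two-sided bound of \cite{LOW26a} is already parametric up to a logarithm, in agreement with $\beta_4=1/2$.

The lower bound also limits how far the dual formula of \cite{LOW26a} can be simplified.

\begin{corollary}\label{cor:dual}
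Fix $d\geq5$, $K\geq1$ and $0<\lambda<\frac{d-4}{d+1}$, and let $\varepsilon>0$ be sufficiently small. Suppose that to each pair $\mu,\nu\in\cP(B)$ are assigned continuous costs $c_{1,\mu,\nu},\dots,c_{M,\mu,\nu}$ on $B\times B$, bounded in absolute value by $K$, such that for all $\mu,\nu,n$,
\[
\E\max_{i\leq M}\|c_{i,\hmu,\hnu}-c_{i,\mu,\nu}\|_\infty\leq Kn^{-1/2},
\qquad
\Bigl|D_2^2(\mu,\nu)-\min_{i\leq M}T_{c_{i,\mu,\nu}}(\mu,\nu)\Bigr|\leq\varepsilon.
\]
Then $M\geq\exp(\varepsilon^{-\lambda})$.
\end{corollary}

The costs in \cite[Corollary~4.2]{LOW26a} are bounded and stable in this sense once the marginal and penalty terms are added to them \cite[Lemmas~5.1--5.3]{LOW26a}. A family depending in a uniformly Lipschitz way on a parameter in a bounded subset of $\R^j$ would give $M=O(\varepsilon^{-j})$. For $d\geq5$, there is thus no finite-dimensional dual formula of that kind for $D_2^2$.

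The upper bound is the easier half of Theorem~\ref{thm:main}. Up to marginal terms, \eqref{eq:gw} asks for the coupling of largest norm in a Hilbert space. We cover all couplings by $e^I$ balls of radius $\varepsilon$, where $I$ is about $\varepsilon^{-2d/(d+1)}$. This sharpens the exponent $4d/(2d+1)$ of \cite[Lemma~5.5]{LOW26a}. We then apply \eqref{eq:weak} at each center. The $e^I$ potentials involved are differences of convex functions, so their largest fluctuation is $O(n^{-1/2}I^{1/2-2/d})$. Balancing this against the linearization error $\varepsilon^2$ gives \eqref{eq:upper}.

For the lower bound, consider a coupling supported on a path $x_0,y_0,x_1,y_1,\dots$ with $N$ edges. A surplus of mass $t$ at one end can be absorbed by adding and subtracting $t$ on alternate edges. If the path winds many times around a closed loop, these changes reinforce each other, and the coupling moves in the Hilbert space by a multiple of $Nt$. The squared norm is convex, so a centered fluctuation increases it on average, and this lowers $D_2^2$. We pack about $m^d$ such \emph{coils}, of diameter $1/m$ and mass $m^{-d}$, into $\R^d$. Ignoring small powers of $m$, the coupling stays nonnegative when $n\approx m^dN^2$, and the expected gain is $N^2/(mn)\approx m^{-d-1}$. We are able to take $N\approx m^{d-1}$, which gives the exponent $\beta_d$.

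Most of the work goes into proving that such a coupling is \emph{globally optimal} for the population problem, without spending extra dimensions. Each coil offers many cheap shortcuts between its turns, and shortcuts in different coils could be combined to give a better coupling. Two devices prevent this. Successive turns are displaced along a snowflake curve, which makes the price of a shortcut exceed the errors accumulated along the turns that it skips. In addition, the loop has many vanishing moments, which makes distant coils almost orthogonal in the Hilbert space.

\subsection{Organization}
Section~\ref{sec:prelim} sets up the Hilbert-space formulation. Section~\ref{sec:construction} constructs the example, and Section~\ref{sec:duality} establishes its optimality. Section~\ref{sec:proof} proves Theorem~\ref{thm:main} and Corollary~\ref{cor:dual}. The proofs of the results stated in Sections~\ref{sec:prelim}--\ref{sec:duality} are in Appendices~\ref{app:prelim}--\ref{app:duality}.

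\subsection{Notation}
The dimension $d\geq5$ is fixed throughout. The measures $\hmu$ and $\hnu$ come from two independent i.i.d.\ samples of size $n$. We write $\cP(E)$ for the Borel probability measures on $E$, $B_t(x)$ for the closed Euclidean ball, $e_i$ for the standard basis vectors, and $\mathcal N$ for covering numbers. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$, except in the lower bound, where they may also depend on two fixed parameters $\alpha$ and $J$. For a function of two variables, put
\[
\Box c(x,x';y,y'):=c(x,y)-c(x,y')-c(x',y)+c(x',y').
\]

\section{Preliminaries}\label{sec:prelim}

\subsection{Kernel form of the problem}
Dilating both measures by a factor $t$ multiplies $D_2^2$ by $t^2$, so we may work in the ball $Q:=B_{\sqrt d}(0)$. By the half-space identity \cite[Lemma~3.4]{LOW26a}, there is $\kappa=\kappa(d)$ for which $\kappa-\|x-x'\|$ is a positive semidefinite kernel on $Q$. Set
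\[
k(x,x'):=\kappa+1-\|x-x'\|=\langle\phi(x),\phi(x')\rangle_{\cH_0},
\]
where $\phi:Q\to\cH_0$ is the feature map into the reproducing kernel Hilbert space of $k$. It is bounded, and $\|\phi(x)-\phi(x')\|_{\cH_0}^2=2\|x-x'\|$. We regard a finite signed measure $\rho$ on $Q\times Q$ as the element $\int\phi(x)\otimes\phi(y)\,d\rho$ of $\cH:=\cH_0\otimes\cH_0$. Then
\[
\langle\rho,\rho'\rangle_\cH=\int c_\rho\,d\rho',
\qquad
c_\rho(x,y):=\int k(x,x')k(y,y')\,d\rho(x',y').
\]
The integrand in \eqref{eq:gw} equals $(k(x,x')-k(y,y'))^2$. Therefore
\begin{equation}\label{eq:kernel}
D_2^2(\mu,\nu)=E(\mu)+E(\nu)-2F(\mu,\nu),
\qquad
F(\mu,\nu):=\max_{\gamma\in\Pi(\mu,\nu)}\|\gamma\|_\cH^2,
\end{equation}
where $E(\mu):=\iint k^2\,d\mu\,d\mu$. This is an uncentered version of the formulations in \cite{HFV26,LOW26a}. The $V$-statistic $E(\hmu)$ has a bounded kernel, so its bias and variance are $O(1/n)$. In particular,
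\begin{equation}\label{eq:vstat}
\E|E(\hmu)-E(\mu)|\lesssim n^{-1/2}.
\end{equation}

\subsection{Entropy and test functions}
We use two classical facts. By Bronshtein's theorem \cite[Corollary~2.7.10]{VW96}, a uniformly bounded and uniformly Lipschitz class $\mathcal F$ of convex functions on $Q$ satisfies $\log\mathcal N(t,\mathcal F,\|\cdot\|_\infty)\lesssim t^{-d/2}$. By Dudley's inequality \cite[Corollary~2.2.8]{VW96}, a finite class $\mathcal F$ of bounded measurable functions containing $0$ satisfies
\begin{equation}\label{eq:dudley}
\E\max_{f\in\mathcal F}\Bigl|\int f\,d(\hmu-\mu)\Bigr|\lesssim n^{-1/2}\int_0^\infty\sqrt{\log\mathcal N(t,\mathcal F,\|\cdot\|_\infty)}\,dt.
\end{equation}
The next two lemmas are used for the upper and the lower bound, respectively. They are proved in Appendix~\ref{app:prelim}.

\begin{lemma}[Entropy of couplings]\label{lem:entropy}
For $0<\varepsilon\leq1/2$,
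\[
\log\mathcal N\bigl(\varepsilon,\cP(Q\times Q),\|\cdot\|_\cH\bigr)\lesssim\varepsilon^{-\frac{2d}{d+1}}\log^3(1/\varepsilon).
\]
\end{lemma}

\begin{lemma}[Test functions]\label{lem:test}
Let $\psi_1,\psi_2\in C_c^\infty(\R^d)$ vanish at the origin, and write $[\psi]^2:=\int|\widehat\psi(v)|^2\|v\|^{d+1}dv$. Every finite signed measure $\rho$ on $Q\times Q$ satisfies
\[
\Bigl|\int\psi_1(x)\psi_2(y)\,d\rho(x,y)\Bigr|\lesssim[\psi_1]\,[\psi_2]\,\|\rho\|_\cH.
\]
\end{lemma}

\section{A coupling supported on coils}\label{sec:construction}

\subsection{Geometric ingredients}
Put $q:=d-2\geq3$. We view $\Z^q$ as the nearest-neighbor graph and identify a subgraph with the union of its closed edges. Integer dilates of subgraphs are then again subgraphs. We need a loop for the coils to follow, a tree to connect them, a rigid set of heavy atoms, and a snowflake curve. The three lemmas below are proved in Appendix~\ref{app:construction}.

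\begin{lemma}[A loop with vanishing moments]\label{lem:loop}
For every integer $s\geq0$, there are arbitrarily long oriented simple cycles $\Gamma$ in $\Z^3$ such that
\begin{equation}\label{eq:loop}
\sum_{e\in\Gamma,\ e\parallel e_i}\operatorname{sgn}(e)\,P(\operatorname{mid}(e))=0
\end{equation}
for $i=1,2,3$ and all polynomials $P$ of degree at most $s$. Here $\operatorname{mid}(e)$ is the midpoint of $e$, and $\operatorname{sgn}(e)=\pm1$ if $e$ is traversed in the direction $\pm e_i$.
\end{lemma}

\begin{lemma}[A tree with small stretch]\label{lem:tree}
For all integers $b,J\geq1$, there are a subtree $\sT$ of $\Z^q$ rooted at $0$ and a set $\sL$ of $b^{qJ}$ of its leaves with the following properties.
\begin{enumerate}
\item The cubes $v+[0,1]^q$, $v\in\sL$, are disjoint, and each meets $\sT$ only at $v$. The tree and the cubes lie in $[0,(4b)^J]^q$.
\item The path in $\sT$ from $0$ to a vertex $z$ has length $\|z\|_1$. The path between vertices $z$ and $z'$ has length at most $8qb\|z-z'\|$.
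\end{enumerate}
\end{lemma}

\begin{lemma}[Anchors]\label{lem:anchors}
Let $\Sigma:=\{a\in\R^d:a_d=0,\ \|a\|^2=d-1\}$. For every integer $s\geq2$, there is a finitely supported $\pi\in\cP(\Sigma)$ that has the same moments up to degree $s$ as the uniform measure on $\Sigma$, and whose support has no $\pi$-preserving isometry other than the identity.
\end{lemma}

Heavy atoms also appear in the lower-bound construction of \cite{LOW26b}. Our last ingredient is classical. For $1/2<\alpha<1$, the von Koch curve with similarity ratio $4^{-\alpha}$ gives a map $\omega:[0,1]\to\R^2$ and a constant $c_\alpha>0$ with $\omega(0)=0$ and
\begin{equation}\label{eq:koch}
c_\alpha|s-t|^\alpha\leq\|\omega(s)-\omega(t)\|\leq|s-t|^\alpha;
\end{equation}
see \cite[Section~4]{Ass83}.

\subsection{The construction}\label{sec:build}

\subsubsection*{Parameters}
Fix $\alpha\in(1/2,4/7]$ and an integer $J\geq9$. Take $\pi$ from Lemma~\ref{lem:anchors} with $s=J(d+1)$, and call its atoms \emph{anchors}. Take $\Gamma\subset\Z^3\subset\Z^q$ from Lemma~\ref{lem:loop} with $s=2d+2$, so long that $p:=4\operatorname{length}(\Gamma)$ satisfies
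\begin{equation}\label{eq:p}
c_\alpha^2(p-1)^{2\alpha-1}\geq42.
\end{equation}
Choose an integer $C_0$ such that a lattice translate of $2\Gamma$ lies in $(0,C_0)^q$. Join $0$ to this translate by a shortest lattice path, and call the resulting graph the \emph{lasso}.

All these objects are now fixed. The remaining parameter is a large integer $b$, and $o(1)$ refers to $b\to\infty$. Set $m:=2C_0(4b)^J$, let $N$ be the least even integer with $N^{2\alpha}\geq m^{d-1}$, and define
\[
R:=b^{-3},\qquad r:=\frac Rm,\qquad\tau:=rN^{-\alpha},\qquad w:=\frac{R^2}{m^dN},\qquad w':=m^{d/2}w.
\]
The lengths $R$, $r$ and $\tau$ will be the size of the region filled by coils, the size of one coil, and the sideways displacement of a coil in one step. Since $d\geq5$, $1/2<\alpha\leq4/7$ and $J\geq9$,
\begin{equation}\label{eq:scales}
N\geq m^{\frac d2+1},\quad w'\leq R^2m^{-d-1},\quad R^3m\geq1,\quad N\tau^2=o(r^2),\quad R\tau^2\asymp rR^2m^{-d}=R^3m^{-d-1}.
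\end{equation}

\subsubsection*{Sites}
Attach a translate of the lasso to $C_0\sT$ at each point of $C_0\sL$, and dilate the result by $2$. This gives a graph $\sG\subset[0,m]^q$, whose vertices we call \emph{sites}. It consists of the \emph{backbone} $2C_0\sT$ and disjoint lassos. Its only simple cycles are the \emph{loops} of these lassos, which are translates of $4\Gamma$ and have length $p$.

The sites in $2\Z^q$ are \emph{$X$-sites}, and the others are \emph{$Y$-sites}. Give an $X$-site $\xi$ the sign $(-1)^{(\xi_1+\dots+\xi_q)/2}$. The graph is bipartite, and each $Y$-site has exactly two neighbors, of opposite signs. For an $X$-site $\xi$ and a $Y$-site $\zeta$, the quantity $\|\xi-\zeta\|^2$ equals $1$ if they are adjacent in $\sG$, and is at least $5$ otherwise.

\subsubsection*{Positions}
Write $\R^d=\mathbb C^2\times\R^{d-4}$ and $o:=e_d$. For a site $\xi$ and an \emph{angle} $u\in(\R/2\pi m\Z)^2$, let
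\[
\Phi(\xi,u):=o+r\bigl((m+\xi_1)e^{\mathrm iu_1/m},\,(m+\xi_2)e^{\mathrm iu_2/m},\,\xi_3,\dots,\xi_q\bigr).
\]
Let $|u-v|$ be the flat distance between angles. Then
\begin{gather}
\|\Phi(\xi,u)-\Phi(\zeta,v)\|^2=r^2\bigl(\|\xi-\zeta\|^2+a_{\xi\zeta}(u,v)\bigr),\label{eq:distance}\\
a_{\xi\zeta}(u,v):=\sum_{j=1}^24(m+\xi_j)(m+\zeta_j)\sin^2\frac{u_j-v_j}{2m}\in\bigl[\tfrac25|u-v|^2,\ 4|u-v|^2\bigr].\label{eq:angular}
\end{gather}
All these points lie in $\Omega:=B_{dR}(o)$. Let $x\mapsto\bar x$ be the reflection in $\{x_d=0\}$. We call $\Omega$ and its mirror image $\bar\Omega$ the two \emph{sheets}. For $x$ in either sheet, let $x^\circ$ be the member of $\{x,\bar x\}$ that lies in $\Omega$. For $X$-sites $\xi$ and $Y$-sites $\zeta$, define
\[
x(\xi,u):=\begin{cases}\Phi(\xi,u)&\text{if $\xi$ is positive},\\ \overline{\Phi(\xi,u)}&\text{if $\xi$ is negative},\end{cases}
\qquad y(\zeta,u):=\Phi(\zeta,u).
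\]

Let $\Theta_u$ be the rotation of $\R^d$ that multiplies the two complex coordinates by $e^{\mathrm iu_1/m}$ and $e^{\mathrm iu_2/m}$. Let $\mathfrak G$ be the group generated by these rotations and by simultaneous conjugation of the two complex coordinates. It preserves each sheet and acts on angles by $v\mapsto u\pm v$. We let it act diagonally on pairs of points and on measures on pairs.

\subsubsection*{The coupling}
We build a tree whose vertices are pairs (site, angle). Give every backbone site the angle $u_*:=(3/2,3/2)$, and take the vertex over $0$ as the root. In each lasso, let $\xi^0,\xi^1,\dots,\xi^N$ be the walk that starts at the backbone, goes to the loop, and then keeps circling it in one direction. Attach to the backbone the path
\[
\bigl(\xi^i,\ u_*+\omega(i/N)\bigr),\qquad0\leq i\leq N,
\]
which we call a \emph{coil}. Take the $2m^2$ copies of this tree obtained by applying $u\mapsto\pm u+2\pi j$, $j\in(\Z/m\Z)^2$, to the angles. Angles in different trees are at distance at least $2$.

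We identify each vertex with its position $x(\xi,u)$ or $y(\zeta,u)$, and each edge with the pair $(x,y)$ of its endpoints. Let $\gamma_1$ be the measure giving mass $w$ to every coil edge and mass $w'$ to every backbone edge. There are $\asymp m^d$ coils, so the total mass $|\gamma_1|$ is $\asymp R^2$. Define
\begin{equation}\label{eq:gamma0}
\gamma_0:=(1-|\gamma_1|)\int\delta_{(a,a)}\,d\pi(a)+\gamma_1,
\end{equation}
and let $\mu$ and $\nu$ be its marginals. We regard an anchor $a$ as an $X$-vertex and a $Y$-vertex joined by the edge $(a,a)$. The support of $\gamma_0$ is then the edge set of a bipartite forest. For a set $V$ of vertices, $\mu(V)$ refers to its $X$-vertices and $\nu(V)$ to its $Y$-vertices.

By \eqref{eq:distance}, a ball of radius $r$ contains vertices from $O(1)$ sites and $O(1)$ trees. The vertices over one site in one tree have total mass $O(Nw+w')$. Hence
\begin{equation}\label{eq:mass}
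\text{each marginal of $\gamma_1$ gives mass $O(R^2m^{-d})$ to every ball of radius $r$.}
\end{equation}
For the backbone part of $\gamma_1$, the bound is $O(w')=O(R^2m^{-d-1})$.

\subsection{Structure of the induced cost}
For an edge $e=\{\xi,\zeta\}$ of $\sG$, let $[e]$ be the unit mass at $(x(\xi,0),y(\zeta,0))$. Along a walk, we count an edge with sign $+$ when it is traversed from its $X$-end to its $Y$-end, and with sign $-$ otherwise. A \emph{loop measure} is a measure
\[
Z=\Theta_u\sum_{e}\pm[e],
\]
where the sum runs once around a loop of $\sG$. Each edge of $\Gamma$ produces four terms of this sum. The positions of their sites relative to the dilated midpoint, and the signs of their $X$-sites, depend only on the coordinate direction of that edge. Reversing the edge negates the four terms. Since $\Phi(\cdot,u)$ is affine, \eqref{eq:loop} shows that
\begin{equation}\label{eq:moments}
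\int_{\Omega\times\Omega}P\,dZ=\int_{\bar\Omega\times\Omega}P\,dZ=0
\quad\text{for all polynomials $P(x,y)$ of degree at most $2d+2$.}
\end{equation}

From now on, $c:=c_{\gamma_0}$ and $\theta:=1/(2d)$. The next lemma says that $c$ is nearly a quadratic cost once the two sheets are identified, that it is nearly invariant under $\mathfrak G$, and that loop measures interact weakly.

\begin{lemma}\label{lem:cost}
Let $x,x'\in\Omega\cup\bar\Omega$ and $y,y'\in\Omega$.
\begin{enumerate}
\item[(a)] We have
\[
\Box c(x,x';y,y')=2\theta\langle x^\circ-x'^\circ,y-y'\rangle+O\bigl(R(\|x^\circ-x'^\circ\|+r)\|y-y'\|\bigr).
\]
The summand $r$ can be omitted if $x$ and $x'$ lie in the same sheet.
\item[(b)] $|c(\Theta x,\Theta y)-c(x,y)|\lesssim R\tau^2$ for every $\Theta\in\mathfrak G$.
\item[(c)] $|\int c\,dZ|\lesssim R\tau^2$ for every loop measure $Z$.
\item[(d)] If the atoms of loop measures $Z$ and $Z'$ have second coordinates within $O(r)$ of $y$ and $y'$, respectively, then $|\langle Z,Z'\rangle_\cH|\lesssim r(1+\|y-y'\|/r)^{-d-1}$.
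\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{pf:cost}.

\section{Duality and global optimality}\label{sec:duality}

A maximizer $\gamma$ in \eqref{eq:kernel} also maximizes the linear functional $\gamma'\mapsto\int c_\gamma\,d\gamma'$ over $\Pi(\mu,\nu)$; see \cite{DLV25} and the local duality of \cite{LOW26b}. This first-order condition is not sufficient for optimality. We verify it for $\gamma_0$ with a quantitative margin, and then show that the margin dominates the quadratic remainder.

Since $\gamma_0$ is supported on a forest, there are unique functions $f$ on the $X$-vertices and $g$ on the $Y$-vertices such that
\[
f(x)+g(y)=c(x,y)\quad\text{on all edges},
\]
with $f=c(o,o)/2$ at the roots of the $2m^2$ trees and $f(a)=c(a,a)/2$ at the anchors. Define the \emph{slack}
\[
S(x,y):=f(x)+g(y)-c(x,y).
\]
If $\gamma$ is a signed measure on $\operatorname{supp}\mu\times\operatorname{supp}\nu$ with marginals $\mu'$ and $\nu'$, expanding the square gives
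\begin{equation}\label{eq:expand}
\|\gamma\|_\cH^2-\|\gamma_0\|_\cH^2=2\int f\,d(\mu'-\mu)+2\int g\,d(\nu'-\nu)-2\int S\,d\gamma+\|\gamma-\gamma_0\|_\cH^2.
\end{equation}

We divide the pairs $(x,y)$ that are not edges into three classes. Such a pair is \emph{outer} if it involves an anchor. It is \emph{near} if $x$ and $y$ belong to the same tree and their sites are adjacent in $\sG$. Otherwise it is \emph{far}. The two vertices of a near pair lie on one coil. They are at least $p-1$ steps apart on it, because $\sG$ has no cycle shorter than $p$.

\begin{proposition}[Size of the slack]\label{prop:slack}
For all sufficiently large $b$, the following hold.
\begin{enumerate}
\item On outer pairs, $S(x,y)\asymp1$.
\item On far pairs, $S(x,y)\asymp\|x^\circ-y\|^2\geq r^2$.
\item If a near pair has angles $u,v$ and is $l$ steps apart on its coil, then $S(x,y)\gtrsim r^2|u-v|^2\geq l\tau^2$.
\end{enumerate}
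\end{proposition}

\begin{theorem}[Global optimality]\label{thm:optimal}
For all sufficiently large $b$, we have $F(\mu,\nu)=\|\gamma_0\|_\cH^2$.
\end{theorem}

Both results are proved in Appendix~\ref{app:duality}. For the second, we take a maximizer $\gamma$ and decompose $\gamma-\gamma_0$ into loop measures and differences of nearby point masses. Their interactions decay with distance, which gives $\|\gamma-\gamma_0\|_\cH^2\leq o(1)\int S\,d\gamma$. The estimate for loop measures needs $rR^2m^{-d}=o(\tau^2)$, and this is what limits the length $N$ of the coils.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{Proof of upper bound}\label{sec:upper}
In this subsection, $\mu,\nu\in\cP(Q)$ are arbitrary, and we may assume that $n$ is large. By \eqref{eq:kernel} and \eqref{eq:vstat}, it suffices to bound $\E(F(\hmu,\hnu)-F(\mu,\nu))_+$.

\subsubsection*{Step 1: Reduction to finitely many potentials}
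Let $\mathcal M\subset\cP(Q\times Q)$ be an $\varepsilon$-net for $\|\cdot\|_\cH$ with at most $e^I$ elements, where $I\geq1$. For each $\rho\in\mathcal M$, Kantorovich duality \cite[Theorem~5.10]{Vil09} provides functions on $Q$ with
\[
f_\rho(x)=\max_{y\in Q}\{c_\rho(x,y)-g_\rho(y)\},\qquad g_\rho(y)=\max_{x\in Q}\{c_\rho(x,y)-f_\rho(x)\},
\]
such that $\int f_\rho\,d\mu+\int g_\rho\,d\nu=\max_{\gamma\in\Pi(\mu,\nu)}\langle\rho,\gamma\rangle_\cH$. From $\|\gamma\|_\cH^2\geq2\langle\rho,\gamma\rangle_\cH-\|\rho\|_\cH^2$ we get
\[
F(\mu,\nu)\geq2\int f_\rho\,d\mu+2\int g_\rho\,d\nu-\|\rho\|_\cH^2.
\]
Let $\widehat\gamma$ attain $F(\hmu,\hnu)$, and choose $\rho\in\mathcal M$ within $\varepsilon$ of it. Then
\[
F(\hmu,\hnu)\leq2\langle\rho,\widehat\gamma\rangle_\cH-\|\rho\|_\cH^2+\varepsilon^2
\leq2\int f_\rho\,d\hmu+2\int g_\rho\,d\hnu-\|\rho\|_\cH^2+\varepsilon^2.
\]
Subtracting gives
\begin{equation}\label{eq:net}
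F(\hmu,\hnu)-F(\mu,\nu)\leq\varepsilon^2+2\max_{\rho\in\mathcal M}\Bigl|\int f_\rho\,d(\hmu-\mu)\Bigr|+2\max_{\rho\in\mathcal M}\Bigl|\int g_\rho\,d(\hnu-\nu)\Bigr|.
\end{equation}

\subsubsection*{Step 2: Empirical process bound}
We use the recentering idea of \cite[Section~5.1]{LOW26a}. Let $h_\rho(x):=(\kappa+1)\int\|x-x'\|\,d\rho(x',y')$. Then
\[
c_\rho(x,y)+h_\rho(x)=(\kappa+1)\int k(y,y')\,d\rho(x',y')+\int\|x-x'\|\,\|y-y'\|\,d\rho(x',y')
\]
is convex and $O(1)$-Lipschitz in $x$. Thus $f_\rho=(f_\rho+h_\rho)-h_\rho$ is a difference of two convex $O(1)$-Lipschitz functions. The same holds for $g_\rho$. Additive constants do not affect \eqref{eq:net}, so Bronshtein's theorem and \eqref{eq:dudley} bound the expectation of each maximum by a multiple of
\[
n^{-1/2}\int_0^\infty\min\{I^{1/2},t^{-d/4}\}\,dt\lesssim n^{-1/2}I^{\frac12-\frac2d}.
\]

\subsubsection*{Step 3: Combine}
Take $\varepsilon^2=n^{-\beta_d}\log n$. Lemma~\ref{lem:entropy} allows $I\lesssim n^{d/(3d-2)}(\log n)^{2+1/(d+1)}$. We have
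\[
-\frac12+\frac d{3d-2}\Bigl(\frac12-\frac2d\Bigr)=-\beta_d,
\qquad
\Bigl(2+\frac1{d+1}\Bigr)\Bigl(\frac12-\frac2d\Bigr)<1.
\]
The right side of \eqref{eq:net} therefore has expectation $O(n^{-\beta_d}\log n)$. This proves \eqref{eq:upper}.

\subsection{Proof of lower bound}
Given a large $n$, let $b$ be the largest integer with $b/w'^2\leq n$. Since $m\asymp b^J$ and $N\asymp m^{(d-1)/(2\alpha)}$,
\begin{equation}\label{eq:n}
n\asymp b/w'^2=b^{13}m^dN^2\asymp m^{d+(d-1)/\alpha+13/J}.
\end{equation}
Let $\mu$ and $\nu$ be the marginals of \eqref{eq:gamma0}. We construct a coupling of $\hmu$ and $\hnu$ with a large norm.

\subsubsection*{Step 1: Routing the sampling noise}
List the components $V_1,V_2,\dots$ of the forest, starting with the $2m^2$ trees and ending with the anchor edges. By snaking through the grid of angles, we can order the trees so that consecutive roots are within $O(r)$ of each other. Let $x_j$ be the root of $V_j$, taken to be the $X$-vertex for an anchor edge, and let $y_j$ be a neighbor of $x_j$.

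For a vertex $z\in V_j$, let $W_z$ be the alternating sum of unit masses on the edges of the path from $z$ to $x_j$, starting with a plus sign. Its marginals are $(\delta_z-\delta_{x_j},0)$ if $z$ is an $X$-vertex, and $(\delta_{x_j},\delta_z)$ if $z$ is a $Y$-vertex. Define
\[
\Lambda:=\int W_x\,d(\hmu-\mu)(x)+\int W_y\,d(\hnu-\nu)(y),
\qquad
\chi(V):=(\hmu-\mu)(V)-(\hnu-\nu)(V).
\]
The marginals of $\gamma_0+\Lambda$ are $\hmu-\sum_j\chi(V_j)\delta_{x_j}$ and $\hnu$. To correct the first, put $\chi_j:=\chi(V_1\cup\dots\cup V_j)$, which vanishes for the last index. Summing over the other indices, define
\[
H:=\sum_j\chi_j\bigl(\delta_{(x_j,y_j^*)}-\delta_{(x_{j+1},y_j^*)}\bigr),
\qquad
y_j^*:=\begin{cases}y_{j+1}&\text{if }\chi_j\geq0,\\ y_j&\text{if }\chi_j<0.\end{cases}
\]
The signed measure $\widehat\gamma:=\gamma_0+\Lambda+H$ has marginals $\hmu$ and $\hnu$. The negative part of $H$ is carried by the edges $(x_j,y_j)$, none of which is a coil edge.

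\subsubsection*{Step 2: Nonnegativity}
For an edge $e$, let $V_e$ be the set of vertices that $e$ separates from the root of its component. Then $|\Lambda(e)|=|\chi(V_e)|$. If $e$ is a coil edge, then $\mu(V_e),\nu(V_e)\leq Nw$, and Bernstein's inequality gives
\[
\mathbb P\bigl(|\chi(V_e)|>w\bigr)\leq4\exp\Bigl(-\frac{nw}{12N}\Bigr)\leq4e^{-b/12},
\]
because $w/N=w'^2/R^2\geq w'^2$. Every other edge has mass at least $w'$ under $\gamma_0$, and loses at most three quantities of the form $|\chi(V)|$. By Hoeffding's inequality, each of these exceeds $w'/3$ with probability at most $4e^{-nw'^2/18}\leq4e^{-b/18}$.

The number of edges is polynomial in $b$. So $\widehat\gamma$ is a coupling of $\hmu$ and $\hnu$ outside an event of probability $b^{O(1)}e^{-b/18}$. On that event, $\|\widehat\gamma\|_\cH\leq b^{O(1)}$ and $F\geq0$. Therefore
\[
\E F(\hmu,\hnu)\geq\E\|\widehat\gamma\|_\cH^2-O(1/n).
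\]
Now take expectations in \eqref{eq:expand}. The terms involving $f$ and $g$ have mean zero, and $S$ vanishes on edges. Using Theorem~\ref{thm:optimal}, we obtain
\begin{equation}\label{eq:gain}
\E F(\hmu,\hnu)-F(\mu,\nu)\geq\E\|\Lambda+H\|_\cH^2-2\,\E\int S\,dH-O(1/n).
\end{equation}

\subsubsection*{Step 3: The correction $H$}
We have $\E\chi_j^2\leq1/n$. By Proposition~\ref{prop:slack}, the pairs in $H$ that join consecutive trees have slack $O(r^2)$. The $O(1)$ pairs that involve anchors have slack $O(1)$. Hence
\begin{equation}\label{eq:H}
\E\int S\,dH\lesssim(m^2r^2+1)\,n^{-1/2}\lesssim n^{-1/2},
\qquad
\E\|H\|_\cH^2\lesssim m^4/n.
\end{equation}

\subsubsection*{Step 4: Amplification by the coils}
Let $x$ be an $X$-vertex in the second half of a coil. We claim that
\begin{equation}\label{eq:amplify}
\|W_x\|_\cH^2\gtrsim rN^2.
\end{equation}
Fix a $Y$-site $\zeta$ on the loop of this coil. By \eqref{eq:distance}, the vertices of the coil over $\zeta$ form a set of diameter $O(r)$, at distance at least $r$ from the other $Y$-vertices of the same tree. Let $\psi_2$ be the indicator of the $r/3$-neighborhood of this set, mollified at scale $r/3$. It equals $1$ on the set and $0$ on the other $Y$-vertices of the tree. After dilation by $1/r$, its support has bounded diameter and its derivatives of each order are uniformly bounded, so $[\psi_2]^2\lesssim1/r$. Let $\psi_1$ be a fixed smooth function that equals $1$ on $B_{1/4}(o)$ and vanishes outside $B_{1/2}(o)$.

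The path from $x$ to the root passes over $\zeta$ at least $N/(2p)-O(1)$ times. It always arrives from the same $X$-site and leaves to the same $X$-site, and these have opposite signs. All passages therefore contribute the same value, $1$ or $-1$, to $\int\psi_1\otimes\psi_2\,dW_x$. Lemma~\ref{lem:test} now gives \eqref{eq:amplify}.

The vertices covered by \eqref{eq:amplify} have total $\mu$-mass $\asymp R^2$. The anchors have $\mu$-mass at least $1/2$, and $W_x=0$ at their $X$-vertices. By independence,
\[
\E\|\Lambda\|_\cH^2\geq\frac1{2n}\iint\|W_x-W_{x'}\|_\cH^2\,d\mu(x)\,d\mu(x')\gtrsim\frac{R^2rN^2}n.
\]

\subsubsection*{Step 5: Combine}
By \eqref{eq:scales}, $R^2rN^2\geq R^3m^{d+1}\geq m^5$. So \eqref{eq:H} and the inequality $\|\Lambda+H\|_\cH^2\geq\frac12\|\Lambda\|_\cH^2-\|H\|_\cH^2$ show that $\E\|\Lambda+H\|_\cH^2\gtrsim R^2rN^2/n$. By \eqref{eq:n},
\[
\frac{R^2rN^2}n\asymp b^{-22}m^{-d-1}\asymp n^{-\beta'},
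\qquad
\beta':=\frac{d+1+22/J}{d+(d-1)/\alpha+13/J}.
\]
As $\alpha\downarrow1/2$ and $J\to\infty$, the exponent $\beta'$ tends to $\beta_d<1/2$. Fix $\alpha$ and $J$ with $\beta'<\min\{\beta,1/2\}$. Then \eqref{eq:kernel}, \eqref{eq:vstat}, \eqref{eq:gain} and \eqref{eq:H} give
\[
D_2^2(\mu,\nu)-\E D_2^2(\hmu,\hnu)\gtrsim n^{-\beta'}
\]
for large $n$. Rescaling $Q$ to $B$ divides the left side by $d$, and \eqref{eq:lower} follows. \qed

\subsection{Proof of Corollary~\ref{cor:dual}}
Since $1/\beta_d-2=(d-4)/(d+1)$, we can choose $\beta>\beta_d$ with $1/\beta-2>\lambda$. Put $n:=\lfloor(4\varepsilon)^{-1/\beta}\rfloor$, and take $\mu,\nu$ from \eqref{eq:lower}. Each cost $c_{i,\mu,\nu}$ has an optimal dual pair bounded by $O(K)$. Apply \eqref{eq:weak} to these $M$ pairs, and use the two hypotheses and Hoeffding's maximal inequality. This yields
\[
4\varepsilon\leq n^{-\beta}\leq D_2^2(\mu,\nu)-\E D_2^2(\hmu,\hnu)\leq2\varepsilon+O\bigl(K\sqrt{\log(2M)/n}\bigr).
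\]
Hence $\log(2M)\gtrsim n\varepsilon^2/K^2$, which is of order $\varepsilon^{-(1/\beta-2)}$. The claim follows for small $\varepsilon$. \qed

\subsection{Further remarks}

\begin{remark}[Confidence bounds]
Moving one sample point changes $D_2^2(\hmu,\hnu)$ by $O(1/n)$. By \eqref{eq:upper} and McDiarmid's inequality, for $\mu,\nu\in\cP(B)$ and with probability at least $1-e^{-t}$,
\[
D_2^2(\mu,\nu)\leq D_2^2(\hmu,\hnu)+C\bigl(n^{-\beta_d}\log n+\sqrt{t/n}\bigr).
\]
The same concentration and \eqref{eq:lower} show that a margin $n^{-\beta}$ with $\beta>\beta_d$ has worst-case coverage tending to zero.
\end{remark}

\begin{remark}[Comparison with $(2,2)$-GW]\label{rem:22}
Translate compactly supported $\mu$ and $\nu$ so that they are centered. As in \cite{ZGMS24}, the $(2,2)$-GW objective of a coupling $\gamma$ is a sum of marginal terms and
\[
-4\int\|x\|^2\|y\|^2\,d\gamma-8\Bigl\|\int xy^\top d\gamma\Bigr\|_F^2.
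\]
For couplings of $\hmu$ and $\hnu$, this holds up to an error bounded by a multiple of the norms of the sample means. Step~1 of Section~\ref{sec:upper} then applies with an $n^{-1/4}$-net of a bounded set of $d\times d$ matrices, which has $n^{O(1)}$ elements. Hoeffding's maximal inequality bounds the expected underestimate by $O(\sqrt{\log n/n})$. By \eqref{eq:lower}, no such bound holds for $D_2^2$ when $d\geq5$.
\end{remark}

\begin{remark}[Scope]
The lower bound concerns the worst case of the plug-in estimator. It makes no claim about other estimators, or about the asymptotics for one fixed pair of measures. For balls of unequal dimensions $d_x,d_y\geq5$, isometric embedding gives \eqref{eq:upper} with $d=d_x\vee d_y$ and \eqref{eq:lower} with $d=d_x\wedge d_y$. We have not determined the exponent in that case.
\end{remark}

\appendix

\section{Proofs for Section~\ref{sec:prelim}}\label{app:prelim}

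\subsection{Proof of Lemma~\ref{lem:entropy}}
We split off a finite-dimensional subspace and treat the rest by Maurey's sampling argument, as is usual for convex hulls (cf.~\cite{CKP99}). The improved exponent comes from adapting the subspace to the tensor structure, as in hyperbolic cross approximation.

Choose a point of $Q$ in each dyadic cube that meets $Q$, and let $z_j(x)$ be the point chosen in the cube of side $2^{-j}$ containing $x$. Put $\phi_0:=\phi\circ z_0$ and $\phi_j:=\phi\circ z_j-\phi\circ z_{j-1}$ for $j\geq1$. The map $\phi_j$ takes $O(2^{jd})$ values, each of norm $O(2^{-j/2})$, and
\[
\phi(x)\otimes\phi(y)=\sum_{i,j\geq0}\phi_i(x)\otimes\phi_j(y).
\]
Take an integer $L\geq1$ with $2^{-L(d+1)}\asymp\varepsilon^2$. Let $V\subset\cH$ be spanned by all values of the terms with $i+j\leq L$. Then $\dim V\lesssim L2^{Ld}$, and every $\phi(x)\otimes\phi(y)$ is within $O(L2^{-L/2})$ of $V$.

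The projection of $\cP(Q\times Q)$ onto $V$ is bounded, so it has an $\varepsilon$-net of log-cardinality $O(L^22^{Ld})$. For the projection onto $V^\perp$, draw $M=L^22^{Ld}$ independent points from a given $\gamma\in\cP(Q\times Q)$. The projections of $\gamma$ and of the empirical measure have mean squared distance $O(L^22^{-L}/M)=O(\varepsilon^2)$. Fix a realization attaining this bound, and round its points to a fixed $\varepsilon^2$-net of $Q\times Q$. This causes a further error $O(\varepsilon)$, and leaves $\exp(O(ML))$ possible measures.

Together, the two nets cover $\cP(Q\times Q)$ at radius $O(\varepsilon)$ with log-cardinality $O(L^32^{Ld})$. Doubling the radius lets us take the centers in $\cP(Q\times Q)$, and rescaling $\varepsilon$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:test}}
For a finitely supported signed measure $\sigma$ on $Q$, write $\|\sigma\|_0^2:=\iint k\,d\sigma\,d\sigma$. We use the formula $\|x\|=C_d\int(1-\cos\langle v,x\rangle)\|v\|^{-d-1}dv$, with $C_d>0$ \cite[Lemma~1]{SRB07}. If $\sigma(Q)=0$, it gives
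\[
\|\sigma\|_0^2=C_d\int|\widehat\sigma(v)|^2\|v\|^{-d-1}dv.
\]
Fourier inversion and the Cauchy--Schwarz inequality then give $|\int\psi_i\,d\sigma|\lesssim[\psi_i]\|\sigma\|_0$. For general $\sigma$, apply this to $\sigma-\sigma(Q)\delta_0$. Since $k-1$ is positive semidefinite, $|\sigma(Q)|\leq\|\sigma\|_0$, so the same bound holds. By the Riesz theorem, $\psi_i=\langle a_i,\phi(\cdot)\rangle_{\cH_0}$ on $Q$ for some $a_i$ of norm $O([\psi_i])$. The integral in the lemma equals $\langle a_1\otimes a_2,\rho\rangle_\cH$, and the claim follows. \qed

\section{Proofs for Section~\ref{sec:construction}}\label{app:construction}

\subsection{Proof of Lemma~\ref{lem:loop}}
We use repeated differences, as in Prouhet's construction of equal sums of powers, while keeping the cycle simple. Let $\lambda_1(z):=2z_1+z_2$ and $\lambda_2(z):=2z_1-z_2$. Call an oriented simple cycle \emph{admissible} if the following hold.
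\begin{itemize}
\item For $i=1,2$, the minimum and the maximum of $\lambda_i$ on the cycle are attained exactly on two edges parallel to $e_3$, denoted $I_i$ and $I_i+t_i$, respectively.
\item We have $\lambda_j(t_i)>0$ for all $i,j\in\{1,2\}$.
\item For exactly one $i$, the edges $I_i$ and $I_i+t_i$ have the same orientation.
\end{itemize}
Writing $abc$ for $(a,b,c)$, the cycle
\[
000,\ 001,\ 101,\ 100,\ 200,\ 201,\ 211,\ 210,\ 220,\ 221,\ 121,\ 021,\ 020,\ 010,\ 000
\]
is admissible, with $t_1=(2,2,0)$, $t_2=(2,-2,0)$, and equal orientations for $i=1$.

Let $\Gamma$ be admissible, with equal orientations for the index $i$, and let $j$ be the other index. The curves $\Gamma$ and $\Gamma+t_i$ meet exactly in $I_i+t_i$, which both traverse in the same direction. Reverse $\Gamma+t_i$, take the union, and delete the common edge. This gives a longer oriented simple cycle $\Gamma'$.

The extreme edges of $\Gamma'$ are $I_i$ and $I_i+2t_i$ for $\lambda_i$. Since $\lambda_j(t_i)>0$, they are $I_j$ and $I_j+t_j+t_i$ for $\lambda_j$. Each of these four edges lies in only one of the two curves, so none has been deleted. In both pairs the second edge has been reversed. Hence $\Gamma'$ is admissible, with equal orientations for the index $j$.

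The sum in \eqref{eq:loop} for $\Gamma'$ and $P$ equals the sum for $\Gamma$ and $P-P(\cdot+t_i)$, a polynomial of lower degree. Any $s+1$ or more iterations therefore give a cycle satisfying \eqref{eq:loop}. \qed

\subsection{Proof of Lemma~\ref{lem:tree}}
For $h\in\{0,\dots,b-1\}^q$, go from $0$ to $4h$ by increasing the coordinates in the order $1,\dots,q$. Continue in the same manner to $4h+(1,\dots,1)$. Let $\sT_1$ be the union of these paths, and let $\sL_1$ be the set of their endpoints. Each nonzero vertex has the same predecessor on all paths through it, so $\sT_1$ is a tree. Every point outside the final edges of the paths has a coordinate in $4\Z$. Consequently, the cube $4h+[1,2]^q$ meets $\sT_1$ only at its lowest corner. This proves the lemma for $J=1$, since $\sT_1$ has diameter at most $8qb$.

With $m_j:=(4b)^j$, define
\[
\sT_{j+1}:=m_j\sT_1\cup\bigcup_{v\in\sL_1}(m_jv+\sT_j),
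\qquad
\sL_{j+1}:=m_j\sL_1+\sL_j.
\]
Each copy of $\sT_j$, together with its unit cubes, lies in the cube $m_j(v+[0,1]^q)$. So $\sT_{j+1}$ is a tree satisfying (1), and all coordinates are nondecreasing along paths from the root.

It remains to bound the path length between vertices $z,z'$ that do not lie in the same copy of $\sT_j$. If $\|z-z'\|\geq m_j$, use the fact that $\sT_{j+1}$ has diameter at most $2qm_{j+1}=8qbm_j$. Now suppose that $\|z-z'\|<m_j$. The dilated edges and cubes of $\sT_1$ are faces of the grid $m_j\Z^q$, and disjoint faces are at distance at least $m_j$. Hence $z$ and $z'$ lie on equal or adjacent dilated edges, or one lies in a dilated cube and the other on the edge entering it. In each case the path has length $\|z-z'\|_1\leq\sqrt q\,\|z-z'\|$. Take $\sT=\sT_J$ and $\sL=\sL_J$. \qed

\subsection{Proof of Lemma~\ref{lem:anchors}}
This is a variant of Tchakaloff's theorem on positive cubature. Let $\mathcal V$ be the space of polynomial functions on $\Sigma$ of degree at most $s$ with uniform mean zero, and let $\operatorname{ev}:\Sigma\to\mathcal V^*$ be evaluation. Every nonzero element of $\mathcal V$ takes a positive value. So $0$ is interior to the convex hull of $\operatorname{ev}(\Sigma)$, and hence to that of $\operatorname{ev}(A_0)$ for some finite $A_0\subset\Sigma$. There are thus strictly positive probability weights on $A_0$ with the required moments, and every small change of the moments and total mass can be produced by a small change of these weights.

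Add $d-1$ linearly independent points of $\Sigma\setminus A_0$, with masses $t,2t,\dots,(d-1)t$, and compensate on $A_0$. For small $t$, these masses are smaller than all the others, so a measure-preserving isometry fixes the added points. An isometry of a subset of $\Sigma$ preserves inner products. Since it fixes a basis of $\{x_d=0\}$, it is the identity. \qed

\subsection{Proof of Lemma~\ref{lem:cost}}\label{pf:cost}
Write $c=(1-|\gamma_1|)c^A+c_{\gamma_1}$, where $c^A(x,y):=\int k(x,a)k(y,a)\,d\pi(a)$. The function $c^A$ is smooth near $(o,o)$, and $c^A(\bar x,y)=c^A(x,y)$.

\subsubsection*{Proof of \textup{(a)}}
On $\Sigma$ we have $\|o-a\|^2=d$. The mixed Hessian of $c^A$ at $(o,o)$ is therefore
\[
\frac1d\int(o-a)(o-a)^\top d\pi(a)=\frac1d\,\mathrm{Id}=2\theta\,\mathrm{Id}.
\]
On $\Omega\times\Omega$ it differs from this by $O(R)$. Since $|\gamma_1|\lesssim R^2$, the anchor term gives the stated main term with an error $O(R\|x^\circ-x'^\circ\|\|y-y'\|)$. Next,
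\[
\Box c_{\gamma_1}(x,x';y,y')=\int\bigl(k(x,x'')-k(x',x'')\bigr)\bigl(k(y,y'')-k(y',y'')\bigr)\,d\gamma_1(x'',y''),
\]
which is $O(R^2\|x-x'\|\|y-y'\|)$. This settles the case of a common sheet.

By additivity of $\Box$, it remains to treat $x'=\bar x$. Each $Y$-vertex $y''$ of a tree lies on two edges of equal mass. Their $X$-ends $x_+$ and $x_-$ lie in opposite sheets and satisfy $\|x_+-\bar x_-\|\lesssim r$. The sum of the first factors over these two edges is
\[
\bigl(k(x,x_+)-k(x,\bar x_-)\bigr)-\bigl(k(\bar x,x_+)-k(\bar x,\bar x_-)\bigr)=O(r).
\]
Hence $\Box c_{\gamma_1}(x,\bar x;y,y')=O(R^2r\|y-y'\|)$, and (a) follows.

\subsubsection*{Proof of \textup{(c)} and \textup{(d)}}
Fix a constant $C$, and let $U=B_{Cr}(x_0)\times B_{Cr}(y_0)$ with $x_0\in\Omega\cup\bar\Omega$ and $y_0\in\Omega$. On $B_{Cr}(x_0)$, the function $k(\cdot,x')$ is within $O(r(1+\|x_0-x'\|/r)^{-d-1})$ of a polynomial of degree at most $d+1$. One can use a constant if $\|x_0-x'\|\leq2Cr$, and the Taylor polynomial at $x_0$ otherwise. Multiplying two such approximations, we find that $k(\cdot,x')k(\cdot,y')$ is approximated on $U$ by a polynomial of degree at most $2d+2$, with error
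\begin{equation}\label{eq:taylor}
O\Bigl(r\bigl(1+\|x_0-x'\|/r\bigr)^{-d-1}+r\bigl(1+\|y_0-y'\|/r\bigr)^{-d-1}\Bigr).
\end{equation}
A loop measure is supported on two such sets $U$, one for each sheet, and each of its atoms $(x,y)$ has $\|x^\circ-y\|=r$. Since $\|x-x'\|\geq\|x^\circ-x'^\circ\|$, part (d) follows from \eqref{eq:moments} and \eqref{eq:taylor}.

By \eqref{eq:mass} and \eqref{eq:scales}, the integral of \eqref{eq:taylor} against $\gamma_1$ is $O(rR^2m^{-d})=O(R\tau^2)$. Its integral against the anchor part of $\gamma_0$ is $O(r^{d+2})=O(R\tau^2)$. Thus $c_{\gamma_1}$ and $c$ are each within $O(R\tau^2)$ of a polynomial of degree at most $2d+2$ on $U$. With \eqref{eq:moments}, this proves (c).

\subsubsection*{Proof of \textup{(b)}}
Replacing $\pi$ by the uniform measure on $\Sigma$ makes $c^A$ invariant under $\mathfrak G$. A derivative of order $j$ of $k(x,a)k(y,a)$ at $(o,o)$ is a polynomial of degree at most $j$ in $a\in\Sigma$. By the choice of $\pi$, the replacement changes $c^A$ on $(\Omega\cup\bar\Omega)\times\Omega$ by $O(R^{J(d+1)+1})$. This is $O(R\tau^2)$, because $m\asymp R^{-J/3}$.

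The function $c_{\gamma_1}$ is exactly invariant under conjugation and under $\Theta_u$ for $u\in2\pi\Z^2$. It therefore suffices to show, for $j=1,2$, that the $2\pi$-periodic function
\[
h(t):=c_{\gamma_1}(\Theta_{te_j}x,\Theta_{te_j}y)
\]
is within $O(R\tau^2)$ of $h(0)$. Let $s:=(2d+2)(d+2)$ and $t\in[0,2\pi s]$. The curve $(\Theta_{te_j}x,\Theta_{te_j}y)$ stays within $O(r)$ of $(x,y)$, and differs from its Taylor polynomial of degree $d+2$ in $t$ by $O(rm^{-d-2})$. Choose a set $U$ as above that contains both curves. The polynomial approximating $c_{\gamma_1}$ on $U$ is bounded and has bounded degree, so it is $O(1/r)$-Lipschitz there. Composing the two polynomials approximates $h$ on $[0,2\pi s]$ by a polynomial of degree at most $s$, with error $O(R\tau^2+m^{-d-2})=O(R\tau^2)$.

By periodicity, this polynomial is within $O(R\tau^2)$ of $h(0)$ at the $s+1$ points $0,2\pi,\dots,2\pi s$. Lagrange interpolation gives the same bound on the whole interval, and (b) follows. \qed

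\section{Proofs for Section~\ref{sec:duality}}\label{app:duality}

\subsection{Proof of Proposition~\ref{prop:slack}}

\subsubsection*{Step 1: Separating sites from angles}
For $x=x(\xi,u)$ and $y=y(\zeta,v)$, define
\[
c^0(\xi,\zeta):=c\bigl(x(\xi,0),y(\zeta,0)\bigr),\qquad\Delta(x,y):=c^0(\xi,\zeta)-c(x,y).
\]
By Lemma~\ref{lem:cost}(b), the values of $c$ at the angle pairs $(u,u)$ and $(v,v)$ are $c^0(\xi,\zeta)+O(R\tau^2)$. Its values at $(u,v)$ and $(v,u)$ differ by $O(R\tau^2)$, since an element of $\mathfrak G$ exchanges $u$ and $v$. Hence
\[
2\Delta(x,y)=\Box c\bigl(x(\xi,u),x(\xi,v);y(\zeta,u),y(\zeta,v)\bigr)+O(R\tau^2).
\]
The two $X$-points lie in the same sheet, and the inner product in Lemma~\ref{lem:cost}(a) equals $r^2a_{\xi\zeta}(u,v)$. By \eqref{eq:angular}, for large $b$,
\begin{equation}\label{eq:Delta}
\tfrac13\theta r^2|u-v|^2-O(R\tau^2)\leq\Delta(x,y)\leq5\theta r^2|u-v|^2+O(R\tau^2).
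\end{equation}
On tree edges $r|u-v|\leq\tau$ by \eqref{eq:koch}, so $|\Delta|\leq6\theta\tau^2$ there.

For a walk in $\sG$, let $I$ be the sum of $c^0$ over its edges, with the sign convention used for loop measures. Each circuit of a loop contributes $O(R\tau^2)$ to $I$, by Lemma~\ref{lem:cost}(c).

\subsubsection*{Step 2: Near pairs}
The signed sum of $c$ along the coil from $x$ to $y$ telescopes to $f(x)+g(y)$. Project this path to $\sG$, and close it with the edge from $\zeta$ to $\xi$. The resulting closed walk lies in a lasso and winds at most $l$ times around its loop, so it has $I=O(lR\tau^2)$. Writing $c=c^0-\Delta$ on every pair involved, we get
\[
S(x,y)\geq\Delta(x,y)-6\theta l\tau^2-O(lR\tau^2)\geq\tfrac13\theta r^2|u-v|^2-7\theta l\tau^2.
\]
Since $l\geq p-1$, \eqref{eq:koch} and \eqref{eq:p} give $r^2|u-v|^2\geq c_\alpha^2l^{2\alpha}\tau^2\geq42\,l\tau^2$. Therefore $S(x,y)\geq\frac16\theta r^2|u-v|^2$, which proves (3).

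\subsubsection*{Step 3: Far pairs}
Let $x$ and $y$ be an $X$-vertex and a $Y$-vertex of any of the trees. Follow the path from $x$ to its root, and then the path from the root of the tree of $y$ to $y$. The two roots have the same site and the same value of $f$. So the signed sum of $c$ is $f(x)+g(y)$, and the paths project to one walk from $\xi$ to $\zeta$ with $O(N)$ edges. Replacing $c$ by $c^0$, and then the walk by a shortest path in $\sG$, changes the sum by $O(N\tau^2)=o(r^2)$.

Write the shortest path as $\xi=\xi^0,\zeta^0,\xi^1,\dots,\xi^l,\zeta^l=\zeta$. The lassos have bounded size, so Lemma~\ref{lem:tree} gives $l\lesssim b\|\xi-\zeta\|$. For this path,
\begin{equation}\label{eq:telescoping}
I-c^0(\xi,\zeta)=\sum_{i=1}^l\Box c^0(\xi^i,\xi^0;\zeta^i,\zeta^{i-1}).
\end{equation}
The identity holds for any function in place of $c^0$. For the function $-\theta r^2\|\xi-\zeta\|^2$, both sides equal $\theta r^2(\|\xi-\zeta\|^2-1)$. By Lemma~\ref{lem:cost}(a), substituting this function for $c^0$ changes the right side of \eqref{eq:telescoping} by $O(Rr^2l^2)=O(r^2\|\xi-\zeta\|^2/b)$. Hence, uniformly in $x$ and $y$,
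\begin{equation}\label{eq:S}
S(x,y)=\theta r^2\bigl((1+o(1))\|\xi-\zeta\|^2-1\bigr)+\Delta(x,y).
\end{equation}
A far pair has $\|\xi-\zeta\|^2\geq5$ or $|u-v|\geq2$. In either case, \eqref{eq:Delta} and \eqref{eq:S} give $S(x,y)\asymp r^2(\|\xi-\zeta\|^2+|u-v|^2)$. By \eqref{eq:distance}, this proves (2).

\subsubsection*{Step 4: Outer pairs}
On all pairs of tree vertices, $S=o(1)$ by \eqref{eq:S}, and $c=c^A(o,o)+o(1)$. The normalization at the roots then gives $f,g=\frac12c^A(o,o)+o(1)$ on the trees. At an anchor, $f(a)=g(a)=\frac12c^A(a,a)+o(1)$. For an outer pair $(x,y)$, let $(x_*,y_*)$ be obtained by replacing a tree vertex, if there is one, by $o$. Then
\[
S(x,y)=\frac12\int\bigl(\|x_*-a\|-\|y_*-a\|\bigr)^2d\pi(a)+o(1).
\]
The points $x_*$ and $y_*$ are distinct and one of them is an atom of $\pi$, so the integral is positive. It takes finitely many values, independent of $b$. This proves (1). \qed

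\subsection{Proof of Theorem~\ref{thm:optimal}}
Let $\gamma$ attain $F(\mu,\nu)$, and put $\rho:=\gamma-\gamma_0$ and $\cS:=\int S\,d\gamma\geq0$. By \eqref{eq:expand},
\begin{equation}\label{eq:compare}
0\leq F(\mu,\nu)-\|\gamma_0\|_\cH^2=\|\rho\|_\cH^2-2\cS.
\end{equation}
It suffices to prove that $\|\rho\|_\cH^2\leq o(1)\,\cS$. Note that $\rho$ has zero marginals and agrees with $\gamma$ off the edges.

\subsubsection*{Step 1: Outer pairs carry little mass}
Let $\eta$ be the $\gamma$-mass of the outer pairs. Proposition~\ref{prop:slack} gives $\eta\lesssim\cS$. We claim that also $\eta=o(1)$. The objective in \eqref{eq:gw} is $O(R^2)$ at $\gamma_0$, and hence at $\gamma$. Any weak limit of such couplings $\gamma$ as $b\to\infty$ is a coupling of $\pi$ with itself whose objective is zero. It is induced by a $\pi$-preserving isometry of the anchors, so it is the diagonal coupling by Lemma~\ref{lem:anchors}. The anchors form a fixed finite set away from both sheets, and the claim follows.

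\subsubsection*{Step 2: Changes on tree edges}
Let $e$ be a tree edge, and let $V_e$ be the set of vertices that it separates from the root. Subtract the marginal constraints for $\rho$ at the $Y$-vertices of $V_e$ from those at its $X$-vertices. Pairs with both ends in $V_e$ cancel. So $|\rho(e)|$ is at most the $\gamma$-mass of the non-edges with exactly one end in $V_e$.

We sum this bound over $e$. A path from a vertex to its root has at most $N$ coil edges and $qm$ backbone edges. A far or outer pair is therefore counted for at most $2N$ coil edges and $2qm$ backbone edges, and its slack is $\gtrsim r^2\geq N\tau^2$. A near pair that is $l$ steps apart is counted for $l$ coil edges and no backbone edge, and its slack is $\gtrsim l\tau^2$. Thus
\begin{equation}\label{eq:flows}
\tau^2\sum_{\text{coil edges}}|\rho(e)|\lesssim\cS,
\qquad
r^2\sum_{\text{backbone edges}}|\rho(e)|\lesssim m\cS.
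\end{equation}

\subsubsection*{Step 3: Decomposition into dipoles and loop measures}
A \emph{dipole} is a measure $\delta_z-\delta_{z'}$ with $z,z'\in Q\times Q$, and its length is $\|z-z'\|$. We assign a signed measure $P_\xi$ to each site. On the backbone, put $P_\zeta:=0$ at $Y$-sites and $P_\xi:=[e]$ at $X$-sites, where $e$ is a backbone edge at $\xi$. In a lasso, follow the walk $\xi^0,\xi^1,\dots$ of Section~\ref{sec:build} until every site has been visited once, and put
\[
P_{\xi^i}:=[\{\xi^{i-1},\xi^i\}]-P_{\xi^{i-1}}.
\]
Since $[e]-[e']$ is a dipole of length $O(r)$ when $e$ and $e'$ share their $X$-site, induction gives the following.
\begin{itemize}
\item[(i)] At a $Y$-site, $P_\zeta$ is a sum of $O(1)$ dipoles of length $O(r)$. At an $X$-site, $P_\xi$ is such a sum plus $[e]$ for an edge $e$ at $\xi$. All sites involved are within $O(1)$ of the given site.
\item[(ii)] For an edge $e=\{\xi,\zeta\}$ of a lasso, $[e]-P_\xi-P_\zeta=0$, except for the edge that closes the loop. For that edge it is a loop measure, up to sign.
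\end{itemize}
For a tree vertex $z$ with site $\xi$ and angle $u$, put $P_z:=\Theta_uP_\xi$. At anchors, put $P_z:=0$. Because $\rho$ has zero marginals,
\begin{equation}\label{eq:decompose}
\rho=\sum_{x,y}\rho(x,y)\,\sigma_{x,y},\qquad\sigma_{x,y}:=\delta_{(x,y)}-P_x-P_y.
\end{equation}
The outer pairs and the anchor edges have total $|\rho|$-mass at most $2\eta$. Their contribution to \eqref{eq:decompose} has squared norm $O(\eta^2)\leq o(1)\cS$.

For the remaining pairs, with $x=x(\xi,u)$ and $y=y(\zeta,v)$, set
\[
\ell(x,y):=\begin{cases}\|x^\circ-y\|&\text{for far pairs and backbone edges},\\ r|u-v|&\text{for near pairs and coil edges}.\end{cases}
\]
In the first case $\ell\geq r$, and (i) shows that $\sigma_{x,y}$ is a sum of $O(1)$ dipoles of length $O(\ell)$. In the second case $\ell\geq c_\alpha\tau$, and
\[
\sigma_{x,y}=\bigl(\delta_{(x,y)}-\delta_{(x,y(\zeta,u))}\bigr)+\bigl(\Theta_uP_\zeta-\Theta_vP_\zeta\bigr)+\Theta_u\bigl([\{\xi,\zeta\}]-P_\xi-P_\zeta\bigr).
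\]
By (ii), this is a sum of $O(1)$ dipoles of length $O(\ell)$ and at most one signed loop measure. In both cases, every atom $(x'',y'')$ that occurs has $x''^\circ$ and $y''$ within $O(r+\ell)$ of $y$.

Let $\lambda_1$ be the restriction of $|\rho|$ to the far pairs, near pairs and coil edges, and let $\lambda_2$ be its restriction to the backbone edges. Proposition~\ref{prop:slack} and \eqref{eq:flows} give
\begin{equation}\label{eq:energy}
\int\ell^2\,d\lambda_1\lesssim\cS,\qquad\int\ell^2\,d\lambda_2\lesssim m\cS.
\end{equation}
The second marginal of $|\rho|$ is at most $2\nu$. By \eqref{eq:mass}, the second marginal of $\lambda_1$ gives mass $O(R^2m^{-d})$ to each ball of radius $r$. Backbone $Y$-vertices have $\nu$-mass $2w'$, so for $\lambda_2$ the bound is smaller by a factor $m$.

\subsubsection*{Step 4: Bounding the interactions}
We use the Schur test: for a symmetric kernel $A\geq0$ and a positive measure $\lambda$,
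\begin{equation}\label{eq:schur}
\iint h(z)h(z')A(z,z')\,d\lambda(z)\,d\lambda(z')\leq\Bigl(\sup_z\int A(z,z')\,d\lambda(z')\Bigr)\int h^2\,d\lambda.
\end{equation}

Consider dipoles $D$ and $D'$ arising from pairs $(x,y)$ and $(x',y')$, with associated lengths $\ell$ and $\ell'$, and put $t:=\|y-y'\|$. The kernel $k\otimes k$ is Lipschitz, so $|\langle D,D'\rangle_\cH|\lesssim\min\{\ell,\ell'\}$. Suppose that $t\geq C(r+\ell+\ell')$ for a large constant $C$. Then the segments spanned by the two dipoles are separated by at least $t/2$ in both the first and the second coordinate. The second derivatives of the kernel are $O(1/t)$ there, so $|\langle D,D'\rangle_\cH|\lesssim\ell\ell'/t$. If instead $2Cr\leq t<C(r+\ell+\ell')$, then $\max\{\ell,\ell'\}\gtrsim t$, and the Lipschitz bound gives the same estimate. Since $\ell,\ell'\gtrsim\tau$, we have in all cases
\[
|\langle D,D'\rangle_\cH|\lesssim\ell\ell'A,\qquad A:=t^{-1}\mathbf 1_{\{t\geq2Cr\}}+\tau^{-1}\mathbf 1_{\{t<2Cr\}}.
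\]
The ball $\Omega$ has radius $dmr$, and $\tau\asymp Rm^{-(d+1)/2}$. Summing over shells of width $r$ gives
\[
\sup\int A\,d\lambda_1\lesssim R^2m^{-d}\Bigl(\frac{m^{d-1}}r+\frac1\tau\Bigr)\lesssim R,
\qquad
\sup\int A\,d\lambda_2\lesssim\frac Rm.
\]
By \eqref{eq:schur} with $h=\ell$, and by \eqref{eq:energy}, the dipoles arising from $\lambda_1$ contribute a vector of squared norm $O(R\cS)$ to \eqref{eq:decompose}. So do those arising from $\lambda_2$.

Loop measures arise only from $\lambda_1$. For them, Lemma~\ref{lem:cost}(d) allows us to take $A=r(1+t/r)^{-d-1}$ and $h=1$. Then $\sup\int A\,d\lambda_1\lesssim rR^2m^{-d}\asymp R\tau^2$. Their contribution has squared norm at most a multiple of
\[
R\tau^2\int d\lambda_1\lesssim R\int\ell^2\,d\lambda_1\lesssim R\cS.
\]

\subsubsection*{Step 5: Combine}
Adding the four contributions to \eqref{eq:decompose}, we obtain $\|\rho\|_\cH^2\lesssim(\eta+R)\cS$, where $\eta+R=o(1)$. For large $b$, the right side of \eqref{eq:compare} is therefore at most $-\cS\leq0$. Hence $F(\mu,\nu)=\|\gamma_0\|_\cH^2$. \qed

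\end{document}
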